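# Inductive Learning, Graded Knowledge and Approximate Correlated Equilibrium in Every Finite Game

Claude

*Autonomous unpublished manuscript*

> If reason determin'd us, it wou'd proceed upon that principle, that instances, of which we have had no experience, must resemble those, of which we have had experience, and that the course of nature continues always uniformly the same.
>
> David Hume, *A Treatise of Human Nature*, p. 89.

## Introduction

An agent who expects her neighbors to go on acting as they have lately acted relies on the principle Hume states here. In a game the principle is often false, because the neighbors are learning too. Shapley (1964) gave a 3×3 game in which inductive players chase each other around a cycle forever.

Vanderschraaf (1994), building on Vanderschraaf and Skyrms (1993), studied players who observe external signals and forecast from the remembered occasions on which they saw the same signal. He argued that *asymmetries* in what such players recall or observe can lead them to a *correlated equilibrium* (Aumann 1974, 1987), that is, to ways of acting on their signals that are best replies to one another. He gave examples of both kinds of asymmetry, and proved convergence under random recall for 2×2 coordination games with public signals. His proposal raises two questions: (1) *In which games can asymmetric knowledge bring inductive players to equilibrium?* (2) *Why should it help at all?*

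My answer to the first question is that it can do so in every finite game, to any desired approximation. I construct a *graded* information structure that does not depend on the payoffs. In each round $D$ coins are flipped. Each player sees an initial segment of random length, together with a private label drawn from a set that is larger the fewer flips she sees. She then plays an exact best reply to what she saw on the last $\eta$ occurrences of her current signal, where $m\le\eta\le M$. With payoffs in $[0,1]$, from any initial memories, and in every round after a fixed waiting time, a player with strategy set $S_k$ could gain at most

$$\sqrt{2|S_k|}\left(\frac{6}{\sqrt m}+\frac{4}{\sqrt D}\right)$$

in expectation by deviating, *even if she were told her opponents' current strategies* (Proposition 3.2). If signals and recall grow on a suitable schedule, the gain tends to zero almost surely in every finite game (Proposition 3.4).

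My answer to the second question is that graded knowledge makes Hume's principle nearly true. As long as the players learn separately at each signal, by whatever rules, the behavior a player faces at a typical signal is almost constant over the period she remembers (Proposition 2.2).

Two converses show what each ingredient contributes. If signals are independent given public information, any players who know only their own payoffs need exponentially many rounds in the number of players, in the worst case. The graded structure needs only polynomially many for fixed accuracy and a fixed number of strategies (Proposition 4.1). If the players never forget, then under every finite information structure there are priors from which Shapley's cycle persists with high probability (Proposition 4.2).

The general results known to me are of two other kinds. Calibration and regret minimization make the *time average* of play approach the correlated equilibria (Foster and Vohra 1997, Fudenberg and Levine 1999, Hart and Mas-Colell 2000). They do not guarantee that the strategies in force after a given history are nearly best replies to each other. Procedures that do guarantee this in most rounds rely on random search (Foster and Young 2006, Hart and Mas-Colell 2006, Germano and Lugosi 2007) or on a shared forecast computed as a fixed point (Kakade and Foster 2008, Foster and Hart 2018). Learning to act on external signals has also been studied in particular settings (Cigler and Faltings 2013, Morsky and Akçay 2019). The players here only count and best reply, and the guarantee comes from how their knowledge is arranged.

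I borrow one idea from work on swap regret and calibration (Dagan et al. 2024, Peng and Rubinstein 2024, Peng 2025, Fishelson et al. 2025). Those authors pick a random level in a tree of learners, and observe that a bounded quantity cannot change much at many levels. Their trees are made of time intervals and their conclusions concern averages over time. Mine is made of simultaneous possibilities, and the main task is to convert variation over time into variation across these possibilities. Separating learning speeds is also an established device (Leslie and Collins 2003).

## §1. Correlated Equilibrium Round by Round

Let $\Gamma=(N,S,u)$ be a game with players $N=\{1,\dots,n\}$, finite strategy sets $S_k$, and payoffs $u_k:S\to[0,1]$. An *information structure* is a finite probability space $(\Omega,P)$, whose points have positive probability, with a partition $\mathcal H_k$ for each player. In each round $t$ a state $\omega^t$ is drawn independently. Player $k$ learns which cell of $\mathcal H_k$ contains it, and chooses a strategy. All then observe the combination $A^t$ that was played.

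**Definition 1.1.** Player $k$ is a *random recall Dirichlet deliberator*, or *RRC deliberator*, with bounds $1\le m\le M$ iff she behaves as follows.

(1) For each $H\in\mathcal H_k$ she keeps a *file* of $M$ elements of $S_{-k}$, ordered by age. Its initial contents are arbitrary. She also has a prior $p_k^0(\cdot\mid H)$ and a weight $\lambda_H\in[0,\sqrt m]$.

(2) On observing $H$ in round $t$, she draws $\eta\in\{m,\dots,M\}$ from a fixed distribution, independently of everything else. If $b$ appears $n_b$ times among the $\eta$ newest entries of the file for $H$, her forecast is
$$p_k^t(b\mid H)=\frac{n_b+\lambda_H\,p_k^0(b\mid H)}{\eta+\lambda_H}.$$

(3) She plays a best reply to this forecast, breaking ties by a fixed order. She then adds $A^t_{-k}$ to the file for $H$ and discards its oldest entry. □

This is Vanderschraaf's random recall rule, with recall counted in occurrences of the cell as in his example and his convergence theorem. When $m=M$ the deliberator is deterministic.

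Let $\mathcal G^t$ denote everything that has happened before round $t$. Let $\sigma_k^t(\cdot\mid H)$ and $q_k^t(\cdot\mid H)$ be the distributions of $A_k^t$ and of $A^t_{-k}$, given $\mathcal G^t$ and $\omega^t\in H$. Thus $p_k^t$ is what $k$ expects, and $q_k^t$ is the truth.

**Definition 1.2.** Player $k$'s *deviation gain* in round $t$ is
$$\Delta_k^t=\sum_{H\in\mathcal H_k}P(H)\Big[\max_{a\in S_k}u_k\big(a,q_k^t(\cdot\mid H)\big)-u_k\big(\sigma_k^t(\cdot\mid H),q_k^t(\cdot\mid H)\big)\Big].\quad\square$$

The gains all vanish exactly when the strategies in force in round $t$ form a correlated equilibrium on $\Omega$ in Aumann's sense.

For illustration, consider Shapley's game, with strategies numbered modulo 3. Rose, the row player, wants to match Cleo, and Cleo wants to be one step ahead of Rose.

**Figure 1. Shapley's Game**

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | (1,0) | (0,1) | (0,0) |
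| **1** | (0,0) | (1,0) | (0,1) |
| **2** | (0,1) | (0,0) | (1,0) |

Suppose they share a partition and $m=M$. Then at each cell they play a pure combination. Their payoffs sum to at most 1, while each could obtain 1 by a best reply. So $\Delta_1^t+\Delta_2^t\ge1$ in every round, however rich the partition and however long their memories. The following structure changes this.

Fix integers $n,D\ge2$ and $M\ge1$. Put $C=1280\,n\,16^DD^9M^4$ and $K_D=1$, and for $j=D,\dots,1$ define
$$K_{j-1}=CK_j^4,\qquad L_j=2^{D+1}DMK_j,\qquad \tau_j=2(DL_j)^2 .$$
The constant $C$ is chosen so that
$$K_{j-1}=20\,nD\,\tau_j^2. \tag{1.1}$$
The *waiting time* is $T=K_0=C^{(4^D-1)/3}$. It exceeds every $\tau_j$.

**Definition 1.3.** A state of the *graded structure* $\mathcal I(n,D,M)$ consists of a uniformly random sequence of *flips* $x\in\{0,1\}^D$ and a pair $(d_k,\ell_k)$ for each player. The *depth* $d_k$ is uniform on $\{1,\dots,D\}$. Given $d_k=j$, the *label* $\ell_k$ is uniform on $\{1,\dots,K_j\}$. The flips and the $n$ pairs are mutually independent. Player $k$ observes her label and the first $d_k$ flips, written $x|d_k$. □

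A *node* is a binary sequence $v$ of length $|v|\in\{1,\dots,D\}$. I write $v\preceq w$ if $v$ is an initial segment of $w$. A player's cells are thus pairs $(v,\ell)$, and she is at node $v$ with probability $2^{-|v|}/D$.

The flips make each player unsure whether her opponents know more or less than she does. The labels control speed. A short node has many labels, each of them rare, so average behavior there changes slowly.

## §2. Graded Knowledge and the Uniformity of Play

Suppose Rose and Cleo's play is cycling at the nodes that extend $v$. Let $v'$ be the *sibling* of $v$, obtained by reversing its last flip. Behavior at shorter nodes changes so slowly that the branches at $v$ and $v'$ evolve independently for a long time. They are visited at random times, so they cannot keep in step. Variation over time at $v$ must therefore show up as a difference between $v$ and $v'$ at a single moment. Such differences are the increments of a bounded martingale, so they are small at most depths.

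This argument does not use the learning rule, and I state it for a general class of processes. Below, $\|\cdot\|$ is total variation distance.

**Definition 2.1.** In a *graded process* each player $k$ has at each node $v$ a *record* $R_{k,v}$. It takes values in a countable set and determines a mixed strategy $\sigma_{k,v}$. Each round runs as follows, with fresh randomness.

(1) Flips and depths are drawn as in Definition 1.3. The players then choose independently, $k$ according to $\sigma_{k,x|d_k}$. Call the resulting combination $A$.

(2) The records at the nodes $v\preceq x$ are revised independently. The distribution of the new value of $R_{k,v}$ is a fixed function of its old value, $d_k$ and $A$. Other records do not change.

(3) Whatever the old value, $d_k$ and $A$, the expected distance between the old and new $\sigma_{k,v}$ is at most $1/K_{|v|}$. □

I need two facts about counts. The second is a special case of a theorem of Witsenhausen (1975).

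**Lemma 2.1.** (a) If $0<p\le\frac12$ and $0\le a\le b$ are integers, then
$$\|\mathrm{Bin}(a,p)-\mathrm{Bin}(b,p)\|\le\frac{b-a}{2\sqrt{a+1}}.$$

(b) Let $\nu,\nu'$ count two mutually exclusive events, each of probability $p\in(0,\frac14]$, in a fixed number of independent trials. Then for all functions $\phi,\psi$,
$$|\mathrm{Cov}(\phi(\nu),\psi(\nu'))|\le\tfrac13\sqrt{\mathrm{Var}\,\phi(\nu)\;\mathrm{Var}\,\psi(\nu')}.$$

PROOF. (a) The density of $\mathrm{Bin}(a,p)$ with respect to $\mathrm{Bin}(a+1,p)$ at $r$ is
$$1+\frac{(a+1)p-r}{(a+1)(1-p)}.$$
By Cauchy–Schwarz their distance is at most $\frac12\sqrt{p/((a+1)(1-p))}\le1/(2\sqrt{a+1})$. Now use the triangle inequality.

(b) Let $\chi_s,\chi'_s$ be the standardized indicators of the two events in trial $s$. Then $\rho=E\chi_s\chi'_s=-p/(1-p)$ has $|\rho|\le\frac13$. The products $\chi_I=\prod_{s\in I}\chi_s$ form an orthonormal basis for the functions of the first indicators, and the $\chi'_I$ do so for the second. Moreover $E\chi_I\chi'_J$ is $\rho^{|I|}$ if $I=J$ and zero otherwise. Expand $\phi(\nu)$ and $\psi(\nu')$, and apply Cauchy–Schwarz to the terms with $I\ne\emptyset$. □

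Given $g:S\to[0,1]$, let $Z_v^s$ be the expectation of $g(A^s)$, given the records at the start of round $s$ and given $v\preceq x^s$.

**Proposition 2.2 (Uniformity Theorem).** Consider any graded process, any $g:S\to[0,1]$ and any $t\ge T$. For each node $v$ there is a random variable $W_v\in[0,1]$, determined by the records at the start of round $t-\tau_{|v|}$, such that the numbers
$$V_v=\max_{t-L_{|v|}\le s\le t}E(Z_v^s-W_v)^2$$
satisfy $\sum_v2^{-|v|}V_v\le2$.

PROOF. *Step 1: Differences between siblings.* Define $Z^t_v$ also for the empty sequence. For fixed records, $Z_v^t=(Z^t_{v0}+Z^t_{v1})/2$. So along a uniformly random $x$, the values $Z^t_{x|0},\dots,Z^t_{x|D}$ form a martingale in $[0,1]$. Its increment on arriving at $v$ is $(Z_v^t-Z_{v'}^t)/2$. Its increments are orthogonal and its variance is at most $\frac14$. Hence
$$e_j=2^{-j}\sum_{|v|=j}\tfrac14E(Z_v^t-Z^t_{v'})^2\quad\text{satisfies}\quad\sum_{j=1}^De_j\le\tfrac14. \tag{2.1}$$

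For $|v|=1$ take $W_v=\frac12$, so that $V_v\le\frac14$. For the rest of the proof fix $j\ge2$, and write $L=L_j$, $\tau=\tau_j$ and $t_0=t-\tau$.

*Step 2: Freezing the shorter nodes.* Define a *frozen process* that starts from the actual records at round $t_0$ and follows the same rules, except that records at nodes of length less than $j$ are never revised. Write $\tilde Z_v^s$ for its version of $Z_v^s$.

In the actual process, condition (3) gives
$$E\|\sigma^s_{k,w}-\sigma^{t_0}_{k,w}\|\le\tau/K_{j-1}\qquad(|w|<j,\ t_0\le s\le t).$$
Run the two processes with the same flips and depths. As long as their plays have agreed, their records at nodes of length at least $j$ can be kept equal. A player at such a node can then be given the same choice in both. A player at a shorter node $w$ can be given the same choice except with probability $\|\sigma^s_{k,w}-\sigma^{t_0}_{k,w}\|$. Her node in round $s$ is independent of the past. So any given round is the first disagreement with probability at most $n\tau/K_{j-1}$, and there is a disagreement before round $t$ with probability at most $n\tau^2/K_{j-1}$.

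Let $|v|=j$. If there is no disagreement before round $s$, the same comparison made conditionally on $v\preceq x^s$ gives
$$|Z_v^s-\tilde Z_v^s|\le\frac1D\sum_k\ \sum_{w\preceq v,\ |w|<j}\|\sigma^s_{k,w}-\sigma^{t_0}_{k,w}\|.$$
The right side has expectation at most $n\tau/K_{j-1}$. By (1.1), therefore,
$$E|Z_v^s-\tilde Z_v^s|\le\frac{2n\tau^2}{K_{j-1}}=\frac1{10D}\qquad(|v|=j,\ t_0\le s\le t). \tag{2.2}$$

*Step 3: The frozen branches.* Condition on the records at round $t_0$. For $|v|=j$, let $Y_v$ be the collection of all players' records at nodes $w\succeq v$. In the frozen process, a round with $x|j=v$ changes only $Y_v$, and does so by a fixed transition probability depending only on $Y_v$. We may thus generate the frozen records from independent Markov chains $(Y_v(r))_{r\ge0}$, one for each $v$, together with an independent sequence of uniform draws that say which chain takes the next step. Then
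$$\tilde Z_v^s=h_v\big(Y_v(\nu_v^s)\big)$$
for a fixed function $h_v$, where $\nu^s_v\sim\mathrm{Bin}(s-t_0,2^{-j})$ counts the visits to $v$. Let $W_v$ be the conditional mean of $\tilde Z_v^t$, and let $U_v$ be its conditional variance.

Given $\nu_v^t$ and $\nu^t_{v'}$, the variables $\tilde Z_v^t$ and $\tilde Z^t_{v'}$ are independent. Their means then have the form $\phi(\nu_v^t)$ and $\psi(\nu_{v'}^t)$, and these have variances at most $U_v$ and $U_{v'}$. Since $2^{-j}\le\frac14$, Lemma 2.1(b) bounds the covariance of $\tilde Z_v^t$ and $\tilde Z^t_{v'}$ by $\frac13\sqrt{U_vU_{v'}}$. Hence, still conditionally on round $t_0$,
$$E(\tilde Z_v^t-\tilde Z^t_{v'})^2\ge\tfrac23(U_v+U_{v'}). \tag{2.3}$$

Next let $t-L\le s\le t$. Then $s-t_0\ge\tau-L\ge(DL)^2$. By Lemma 2.1(a), the laws of $\nu_v^s$ and $\nu_v^t$ are within $1/(2D)$. So are the laws of $\tilde Z_v^s$ and $\tilde Z_v^t$, and
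$$E(\tilde Z_v^s-W_v)^2\le U_v+\frac1{2D}. \tag{2.4}$$

*Step 4: Summation.* Remove the conditioning. On $[0,1]^2$ the function $(y-z)^2$ is 2-Lipschitz in each variable. So (2.2) and (2.3) give
$$\tfrac23(EU_v+EU_{v'})\le E(Z_v^t-Z_{v'}^t)^2+\frac4{10D}.$$
Averaging over $v$ yields $2^{-j}\sum_{|v|=j}EU_v\le3e_j+3/(10D)$. Likewise (2.2) and (2.4) give $V_v\le EU_v+7/(10D)$. Thus
$$2^{-j}\sum_{|v|=j}V_v\le3e_j+\frac1D.$$
Sum over $j\ge2$, use (2.1), and add $\frac14$ for $j=1$. □

## §3. Deliberation With Graded Knowledge

I now show that a forecast from recent experience is accurate wherever play is uniform. Write $\|\cdot\|_2$ for the root mean square of a random variable, and $p(g)$ for the expectation of $g$ under $p$.

**Lemma 3.1.** In the setting of Proposition 2.2, let $g$ depend only on $A_{-k}$ and let $|v|=j$. Suppose $A^s_{-k}$ is added to a certain file of length $M$ exactly when an event $J_s$ of round $s$ occurs, where for some constant $\pi$,
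$$P(J_s\mid\mathcal G^s)=\pi\ge\frac{2^{-j}}{DK_j},\qquad E\big(g(A^s)\mid\mathcal G^s,J_s\big)=Z_v^s.$$
Fix $\eta\in\{m,\dots,M\}$, and let $p$ be the forecast formed from this file in round $t$ as in Definition 1.1. Then
$$\|p(g)-Z_v^t\|_2\le\frac6{\sqrt m}+(1+\sqrt3)\sqrt{V_v}.$$

PROOF. Let $L=\lceil2\eta/\pi\rceil$. Then $L\le L_j$ and $2\eta\le\pi L\le3\eta$. Let $B$ be the event that fewer than $\eta$ entries are added in rounds $t-L,\dots,t-1$. The number added is binomial, so Chebyshev's inequality gives $P(B)\le4/(\pi L)\le2/\eta$.

Let $\bar g$ be the mean of $g$ over the $\eta$ newest entries. Define the martingale
$$X_r=\sum_{s=t-L}^r1_{J_s}\big(g(A^s)-Z_v^s\big),\qquad t-L-1\le r\le t-1.$$
Outside $B$, the $\eta$ newest entries are those added in rounds $r+1,\dots,t-1$ for some $r$ in this range. For each such round $s$, split $g(A^s)-Z_v^t$ into $g(A^s)-Z_v^s$, $Z_v^s-W_v$ and $W_v-Z_v^t$. Applying Cauchy–Schwarz to the middle terms gives
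$$|\bar g-Z_v^t|\le1_B+\frac2\eta\max_r|X_r|+\Big(\frac1\eta\sum_{s=t-L}^{t-1}1_{J_s}(Z_v^s-W_v)^2\Big)^{1/2}+|W_v-Z_v^t|.$$

The first term has norm at most $\sqrt{2/\eta}$. Since $EX_{t-1}^2\le\pi L/4\le3\eta/4$, Doob's inequality bounds the norm of the second by $\sqrt{12/\eta}$. Both $Z_v^s$ and $W_v$ are determined by $\mathcal G^s$, so the third has norm at most $\sqrt{\pi LV_v/\eta}\le\sqrt{3V_v}$. The fourth has norm at most $\sqrt{V_v}$.

Finally, the prior contributes $|p(g)-\bar g|\le\lambda_H/\eta\le1/\sqrt m$, and $\sqrt2+\sqrt{12}+1<6$. □

Say that a player *learns cell by cell* if her mixed strategy at each cell is a fixed function of the sequence of combinations played at earlier occurrences of that cell. RRC deliberators learn cell by cell. So does a player who runs a separate copy of any other learning rule at each cell.

**Proposition 3.2 (Equilibrium Theorem).** Let any $n$-player finite game with payoffs in $[0,1]$ be played on $\mathcal I(n,D,M)$ by players who learn cell by cell. Let $k$ be any of them who is an RRC deliberator with bounds $m\le M$, and let $H^t$ be the cell she observes in round $t$. Put
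$$\varepsilon=\frac6{\sqrt m}+\frac4{\sqrt D}.$$
Then for every $t\ge T$:

(1) for every $g:S_{-k}\to[0,1]$, $\ \|p_k^t(g\mid H^t)-q_k^t(g\mid H^t)\|_2\le\varepsilon$;

(2) $E\Delta_k^t\le\sqrt{2|S_k|}\;\varepsilon$.

PROOF. First I show that play is a graded process. Let $R_{i,v}$ list the histories of player $i$'s cells $(v,\ell)$, and let $\sigma_{i,v}$ be the average of her mixed strategies at these $K_{|v|}$ cells. Given the flips and depths, the pairs $(\ell_i,A_i)$ are independent across players. We may therefore draw each $A_i$ first, from $\sigma_{i,x|d_i}$. We then draw $\ell_i$ from its conditional distribution, which depends only on $A_i$ and the record. The round extends the history of just one of her cells, so it moves $\sigma_{i,v}$ by at most $1/K_{|v|}$. This verifies Definition 2.1.

Now fix $g$. Player $k$'s depth and label are independent of the flips and of her opponents' depths and labels. Hence for every round $s$,
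$$q_k^s\big(g\mid(v,\ell)\big)=Z_v^s. \tag{3.1}$$
So Lemma 3.1 applies to the file for $(v,\ell)$, with $J_s$ the event that she observes this cell. Her cell and her draw of $\eta$ in round $t$ are independent of $\mathcal G^t$, and she is at $v$ with probability $2^{-|v|}/D$. By Minkowski's inequality and Proposition 2.2,
$$\|p_k^t(g\mid H^t)-q_k^t(g\mid H^t)\|_2\le\frac6{\sqrt m}+(1+\sqrt3)\Big(\frac1D\sum_v2^{-|v|}V_v\Big)^{1/2}\le\varepsilon.$$

For (2), abbreviate her forecast and the truth at $H^t$ by $p$ and $q$, and put $\delta(a)=u_k(a,p)-u_k(a,q)$. Let $a^*$ be a best reply to $q$. Since $A_k^t$ is a best reply to $p$,
$$u_k(a^*,q)-u_k(A_k^t,q)\le\delta(A_k^t)-\delta(a^*)\le\Big(2\sum_{a\in S_k}\delta(a)^2\Big)^{1/2}.$$
The left side has expectation $E\Delta_k^t$. Apply Jensen's inequality, and then (1) with $g=u_k(a,\cdot)$. □

In particular, let $m=M=D\ge200\kappa/\epsilon^2$. Then one finite structure and one deterministic learning rule keep every player's expected gain at most $\epsilon$ from round $T$ on, in all $n$-player games with at most $\kappa$ strategies each.

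Equation (3.1) is where the asymmetry of knowledge enters. If the players shared a single depth, a player at $v$ would know that her opponents were at $v$ too. She would then face their behavior at that one node, and not the average $Z_v^s$.

The labels can be removed if memory supplies the differences in speed. Vanderschraaf's *variable state* deliberators sometimes miss the second of two coin flips, and they update at every event they know to have occurred. The next definition is a forgetful version with $D$ flips, in which general impressions are revised less readily than specific ones.

**Definition 3.1.** A *graded variable state deliberator* observes only $x|d_k$, keeps a file for each node, and forecasts and chooses as in Definition 1.1. After each round, independently for each node $v\preceq x|d_k$, she adds $A_{-k}$ to the file for $v$ with probability $1/K_{|v|}$, discarding the oldest entry. □

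**Proposition 3.3.** If all players are graded variable state deliberators with bounds $m\le M$, conclusions (1) and (2) of Proposition 3.2 hold for each of them.

PROOF. Take the files as records. The file for $v$ changes with probability at most $1/K_{|v|}$, so this is a graded process. A round enters $k$'s file for a node $v$ of length $j$ with probability $2^{-j}(D-j+1)/(DK_j)$. Her depth and her filing decisions are independent of the flips and of her opponents' play. So Lemma 3.1 applies and $q_k^s(g\mid v)=Z_v^s$. The rest of the previous proof is unchanged. □

To remove the error altogether, let the signals become richer over time. For $r\ge2$, take $c_r=5^r$ copies of $\mathcal I(n,r,r)$, and let $T_r$ be their waiting time. Each copy has its own cells and files, with $m=M=r$.

Divide time into stages $r=2,3,\dots$, where stage $r$ lasts $\Lambda_r=2rc_{r+1}^2T_{r+1}$ rounds. In each round of stage $r$, a public draw selects the copy from which the state is drawn. With probability $1-1/r$ it is a uniformly chosen copy of index $r$, and otherwise it is a uniformly chosen copy of index $r+1$. This schedule depends only on $n$.

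**Proposition 3.4.** If RRC deliberators follow this schedule, then in every finite $n$-player game, $\Delta_k^t\to0$ almost surely for every $k$.

PROOF. The number of visits to a given copy of index $r+1$ during stage $r$ is binomial with mean $2c_{r+1}T_{r+1}$. By Chernoff's bound it is below $T_{r+1}$ with probability at most $e^{-c_{r+1}/4}$. Since $\sum_rc_re^{-c_r/4}<\infty$, almost surely the following holds for all large $r$: every copy of index $r$ has been used at least $T_r$ times when stage $r$ begins.

Condition on a sequence of public draws with this property. The copies then evolve independently. In any round $t$ of a late stage $r$, $\Delta_k^t$ is at most $1/r$ plus the average of $k$'s gains within the $c_r$ copies of index $r$. These gains are independent and lie in $[0,1]$. By Proposition 3.2 their means are at most $10\sqrt{2|S_k|/r}$. Hoeffding's inequality gives
$$P\Big(\Delta_k^t>10\sqrt{2|S_k|/r}+2/r\ \text{ for some $t$ in stage } r\Big)\le\Lambda_r\exp(-2\cdot5^r/r^2).$$
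For fixed $n$, $\log\Lambda_r=O(r4^r)$. The bounds are therefore summable, and the Borel–Cantelli lemma completes the proof. □

## §4. Deliberation Without Overlap or Without Forgetting

Call an information structure *separable* if there is a public partition, coarser than every $\mathcal H_k$, given which the players' cells are independent. Common partitions are separable, and so are independent private signals. Call a learning rule *uncoupled* if it uses only the player's own payoff function, her own signals and random draws, and the past plays.

I use Theorem 2.2 of Babichenko and Rubinstein (2016). It provides a constant $\epsilon_0>0$ such that the following holds for all large $n$. Divide the payoff functions of an $n$-player game with two strategies each between two parties. Any bounded-error randomized protocol that finds mixed strategies at which at least $(1-\epsilon_0)n$ players are within $\epsilon_0$ of a best reply must exchange at least $2^{\epsilon_0n}$ bits in the worst case. The passage from learning rules to protocols follows Conitzer and Sandholm (2004).

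**Proposition 4.1.** There are constants $\delta,c>0$ with the following property for all large $n$. Suppose uncoupled rules on a fixed separable structure guarantee $E\Delta_k^t\le\delta$ for all $k$, in every $n$-player game with two strategies each. Then $t\ge2^{cn}$. On a graded structure, RRC deliberators meet the same guarantee in every round after a time polynomial in $n$.

PROOF. Put $\delta=\epsilon_0^2/6$. The two parties simulate the first $t-1$ rounds. They draw the public cells with shared randomness, draw their own players' private cells, and exchange the $n$ bits of each play. They then draw the public cell for round $t$. For each of its players $k$, a party computes her mixed strategy $\bar\sigma_k$ given that cell.

By separability, $k$ faces the product distribution $\bar\sigma_{-k}$ whatever her private cell. So her expected gain from a best reply at $\bar\sigma$ is $E\Delta_k^t\le\delta$. Two applications of Markov's inequality show that, with probability at least $1-2\delta/\epsilon_0^2=\frac23$, at most $\epsilon_0n$ players can gain more than $\epsilon_0/2$.

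The parties announce each $\bar\sigma_k$ to within $\epsilon_0/(4n)$, which changes each gain by at most $\epsilon_0/2$. The cited theorem now gives $nt+O(n\log n)\ge2^{\epsilon_0n}$.

For the last claim, take $m=M=D=\lceil400/\delta^2\rceil$ in Proposition 3.2. Then $T$ is a constant multiple of a fixed power of $n$. □

I turn now to memory. A *full memory* deliberator uses the Dirichlet formula with all past occurrences of the cell and any prior weight $\lambda_H>0$.

**Proposition 4.2.** Let full memory deliberators play Shapley's game on any finite information structure, and let $\delta>0$. There are priors and prior weights for which, with probability at least $1-\delta$, $\Delta_1^t+\Delta_2^t=1$ along a fixed infinite sequence of rounds.

PROOF. Give strategy $b$ of the opponent the weight $(n_b+\lambda_Hp^0(b\mid H))/P(H)$ at cell $H$. A deliberator plays the best reply to the heaviest strategy.

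At each point of the cycle $(0,0),(0,1),(1,1),(1,2),(2,2),(2,0)$, one player, the *mover*, gets 0 and the other, the *stayer*, gets 1. Suppose the mover plays $a$ at all her cells and the stayer plays $b$ at all of hers. Then the gains sum to 1. With $w$ the mover's weights and $w'$ the stayer's, define
$$\xi_1=w(b-1)-w(b),\quad\xi_2=w(b-1)-w(b+1),\quad\xi_3=w'(a)-w'(a+1),\quad\xi_4=w'(a)-w'(a+2).$$
The first two are functions on the mover's cells, and the last two are functions on the stayer's. If all four are positive, the players do choose $a$ and $b$. Let $Q$ denote conditional expectation given the stayer's cell.

*The idealized phase.* Suppose first that for a time $h$ each state occurs at exactly its expected rate. While the stayer keeps playing $b$, the mover switches to $a+1$ at cell $H$ at time $\xi_1(H)$. Once she has switched everywhere the roles are reversed, and the new gaps are
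$$F_h(\xi)=\big(\xi_3+2Q\xi_1-h,\ \ \xi_4+Q\xi_1,\ \ h-\xi_1+\xi_2,\ \ h-\xi_1\big).$$
This description is valid whenever $\xi$ and $F_h(\xi)$ are positive. Indeed, the stayer's lead of $a$ over $a+2$ only grows. Her lead of $a$ over $a+1$ at time $s$ is $\xi_3+2Q\min(\xi_1,s)-s$. This is concave in $s$, so it is at least the smaller of its values at $0$ and $h$.

Let $\mu\approx1.466$ be the real root of $\mu^3=\mu^2+1$. Put
$$h_r=\tfrac12\mu^r(1+\mu),\qquad\bar\xi^{\,r}=\mu^r\big(\tfrac12,\ \mu^{-1},\ \tfrac12+\mu^{-2},\ \tfrac12\big),$$
with the same values at every cell. Substitution gives $F_{h_r}(\bar\xi^{\,r})=\bar\xi^{\,r+1}$.

*Stability.* I claim that a product of $i$ successive linear parts of these maps has norm $O(\mu^i)$. Here and below, constants may depend on the information structure.

The operators $Q$ of successive phases are adjoint contractions in $L^2(P)$. Take their singular value decomposition, padding the smaller space with null directions. This splits the linear parts into 4×4 blocks, in each of which $Q$ is a fixed number $\theta\in[0,1]$. The characteristic polynomial of a block is
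$$z^4+z^2+1-\theta(2z^3+z).$$
For $\theta=1$ it is $(z-1)(z^3-z^2-1)$, whose roots are simple and have modulus at most $\mu$. For $\theta<1$, a root with $|z|\ge\mu$ would solve $\Phi(z)=\theta$, where
$$\Phi(z)=\frac{z^4+z^2+1}{2z^3+z}=\frac z2+\frac1z-\frac{3z}{4z^2+2}.$$
We have
$$\operatorname{Im}\Phi(z)=\operatorname{Im}z\left[\frac12-\frac1{|z|^2}+\frac{3(2|z|^2-1)}{2|2z^2+1|^2}\right].$$
The bracket is positive because $\mu>\sqrt2$, so $z$ would be real. But $\Phi(z)<0$ for $z<0$, and $\Phi(z)\ge1$ for $z\ge\mu$. So there is no such root, and the claim follows.

*The actual process.* Choose positive prior weights with gaps $\bar\xi^{\,r_0}$. Divide time into phases $r=r_0,r_0+1,\dots$ of $\lceil h_r\rceil$ rounds. For large $r_0$, Hoeffding's inequality and a union bound show that the following event has probability at least $1-\delta$: in every initial segment of every phase $r$, every state's count is within $\mu^{2r/3}$ of its mean. Assume this event.

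Suppose the gaps $\xi^r$ at the start of phase $r$ are everywhere within $\mu^r/10$ of $\bar\xi^{\,r}$. Then every entry of $\xi^r$ and of $F_{h_r}(\xi^r)$ is at least $0.4\mu^r$. As long as the stayer has not switched, the mover's switching times and all the weights are within $O(\mu^{2r/3})$ of their idealized values. So for large $r_0$ the stayer does not switch during the phase, the mover switches at every cell, and
$$\xi^{r+1}=F_{h_r}(\xi^r)+O(\mu^{2r/3}).$$
If this has held in phases $r_0,\dots,r$, the stability claim bounds the distance from $\xi^{r+1}$ to $\bar\xi^{\,r+1}$ by
$$O\Big(\sum_{i=r_0}^r\mu^{r-i}\mu^{2i/3}\Big)=O(\mu^{-r_0/3})\,\mu^{r+1}.$$
For large $r_0$ this is below $\mu^{r+1}/10$. By induction, every phase begins with the players at a point of the cycle at all their cells. □

Vanderschraaf's two mechanisms, limited recall and unequal observation, thus accomplish together what neither accomplishes alone. In Shapley's game, deliberators with a fixed recall length fail under every common partition, and deliberators with full memory can fail under any partitions. With limited recall and graded knowledge, they come close to equilibrium in every game.

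Proposition 3.2 covers far more games than his convergence theorem, but its conclusion is different. It keeps play approximately in equilibrium without making it settle on one equilibrium. Nor need the outcome be a convention in his strict sense, since many games, Shapley's among them, have none. The structure is also specially built, and its waiting time is doubly exponential in $D$. I do not know how much milder a grading would suffice.
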